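# On the Cost of a Fixed Key Matrix in Secure Multiple Unicast over Combination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent messages to $m$ destinations through one layer of $t$ relays, and an adversary observes any $k$ edges. Agarwal, Cardone and Fragouli proposed a linear scheme over $\mathbb F_q$ in which one MDS matrix encodes the keys for all rate tuples. They proved it optimal for $m=2$ and gave numerical evidence of optimality for larger $m$. This paper studies how far that optimality extends. For $m\ge2$, every key matrix achieves at least a fraction $\max\{2/m,\,2/(k+1)\}$ of the secure capacity region. For every $m\ge3$, some network and some Vandermonde matrix give exactly $2/m$. For fixed $k$ and $q=o(t^{1+1/k})$, *every* key matrix has worst-case fraction $2/(k+1)+o(1)$ if $k$ is odd or $k=2$, and at most $2/k+o(1)$ for the other even $k$. Finally, for fixed $k\ge2$ and $t\le q\le 2^{\sqrt t}$, the best key matrix loses a worst-case fraction $\Theta(\log t/\log q)$. These losses come from fixing the key matrix: they disappear if it may depend on the rate tuple and $q\ge 2t-k-1$.

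## I. Introduction

In secure network coding [3], messages must remain hidden from an adversary who taps $k$ unknown edges. Agarwal, Cardone and Fragouli [1] studied a single source with a private message for each of $m$ destinations. For two-layer networks, which they call combination networks, they designed a scheme that encodes keys and messages jointly. It starts from a Vandermonde matrix with arbitrary distinct evaluation points, and uses this matrix for the keys whatever the topology and the rates. The scheme meets their outer bound for $m=2$, and it did so in all their experiments, which went up to $m=8$.

We ask what fraction of the capacity region this scheme guarantees, and whether a better key matrix can raise the guarantee.

### A. Related Work

A companion paper [2] expressed the region achieved by the scheme through dimensions of sums of subspaces, and proved optimality for $k=1$. It also asserts optimality for $m=3$. As Remark 2 explains, this requires a suitable choice of evaluation points. The GM-MDS theorem, conjectured by Dau et al. [4] and proved by Lovett [5] and by Yildiz and Hassibi [6], supplies a suitable matrix for each integer rate tuple separately.

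Higher-order MDS codes [7], [8] ask one matrix to behave generically on all families of subsets of a given order. At constant rate they need exponentially large fields [9]. Relaxations with slack in the code dimension exist over smaller fields [10]–[12], with field-size bounds that are exponential in the order. We measure a different quantity, the fraction of rank that is lost, and we do not bound the number of subsets.

The same subspaces appear in the theory of discriminantal arrangements. Athanasiadis [13] determined their generic ranks. Crapo [14] and Falk [15] found six-point configurations with smaller rank, Das et al. [16] constructed the extremal configurations of rank two, and Saito [17] studied cyclic ones. We use such dependencies as building blocks. To our knowledge, neither the worst ratio of actual to generic rank in terms of $k$, nor its dependence on the field size, was previously known.

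### B. Contributions

1. We prove that every MDS key matrix achieves at least a fraction $2/(k+1)$ of the capacity region of every combination network, and at least $2/m$ if $m\ge2$ (Theorem 2).
2. We give Vandermonde matrices that attain $2/m$ for each $m\ge3$, with $k=m(m-2)$. For each odd $k\ge3$ and infinitely many $t$, we also attain the finite-$t$ form of the first guarantee exactly (Theorem 4).
3. We show that no choice of matrix helps over fields of nearly linear size. For fixed $k\ge2$ and $q=o(t^{1+1/k})$, every key matrix has worst-case fraction $2/(k+1)+o(1)$ if $k$ is odd or $k=2$. For even $k\ge4$ we only place it between $2/(k+1)$ and $2/k+o(1)$ (Theorem 6).
4. For fixed $k\ge2$ and $t\le q\le2^{\sqrt t}$, we show that the smallest worst-case loss of an MDS key matrix is $\Theta(\log t/\log q)$ (Theorem 7). Zero loss needs a field of size exponential in $t$, already for $k=2$.

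### C. Paper Organization

Section II describes the model and reduces the problem to a rank computation. Section III proves the rate guarantee, and Section IV gives networks on which it is tight. Section V treats small fields, and Section VI gives the trade-off between rate and field size. Section VII contains comparisons and open problems.

## II. Setup and Problem Formulation

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$. For $\mathcal S\subseteq[t]$, $\mathbb F_q^{\mathcal S}$ is the space of vectors in $\mathbb F_q^t$ supported in $\mathcal S$. Throughout, $t>k\ge1$ and $d:=k+1$.

A *combination network* $\mathcal G$ has one edge from the source to each of $t$ relays. Destination $D_i$, $i\in[m]$, has one edge from each relay in a set $\mathcal M_i\subseteq[t]$. Each edge carries one symbol of $\mathbb F_q$ per use, and only the source has randomness. Each destination must decode its message with zero error, and the symbols on any $k$ edges must be independent of all the messages jointly. We assume $|\mathcal M_i|>k$, since other destinations have rate zero. The outer bound of [1, Corollary 5] is

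$$
\mathcal O(\mathcal G)=\Big\{R\ge0:\ R_{\mathcal A}\le\Big|\bigcup_{i\in\mathcal A}\mathcal M_i\Big|-k\ \text{ for all nonempty }\mathcal A\subseteq[m]\Big\}. \tag{1}
$$

A *key matrix* is a matrix $V\in\mathbb F_q^{k\times t}$ in which any $k$ columns are linearly independent. Its right null space $C$ satisfies

$$
\dim\big(C\cap\mathbb F_q^{\mathcal S}\big)=[\,|\mathcal S|-k\,]^+ . \tag{2}
$$

In particular, $C$ has minimum distance $d$.

In the scheme of [1, Section V], the source sends $EW+V^TK$, where $W$ is the message vector and $K$ is uniform on $\mathbb F_q^k$. The relays forward their symbols. Destination $D_i$ decodes by taking inner products with vectors of $N_i:=C\cap\mathbb F_q^{\mathcal M_i}$. A suitable $E$ exists when one can select $R_i$ vectors from each $N_i$, all jointly independent. By [2, Lemma 1], whose proof applies to any subspaces $N_i$, the convex hull of these integer tuples is

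$$
\mathcal R(V,\mathcal G)=\Big\{R\ge0:\ R_{\mathcal A}\le\dim\sum_{i\in\mathcal A}N_i\ \text{ for all }\mathcal A\subseteq[m]\Big\}. \tag{3}
$$

The matrix $V$ in [1] is Vandermonde. We allow every key matrix.

**Definition 1 (Achieved Fraction).** Let $\rho(V,\mathcal G)$ be the largest $\rho\le1$ with $\rho\,\mathcal O(\mathcal G)\subseteq\mathcal R(V,\mathcal G)$. The *worst-case fraction* $\rho(V)$ is its infimum over all combination networks with $t$ relays.

The region (1) is the secure capacity region (see Section VII-A), so these are fractions of capacity. None of our proofs relies on this fact.

**Definition 2 (Sparse Family).** A *block* is a $d$-subset of $[t]$. A nonempty family $\mathcal F$ of blocks is *sparse* if any $n\ge1$ of its blocks together cover at least $n+k$ elements.

By (2), each block $B$ is the support of a vector $v_B\in C$, unique up to scaling. The *span* of $\mathcal F$ is the span of $\{v_B:B\in\mathcal F\}$, and its *rank* $r(\mathcal F)$ is the dimension of this span. The next lemma is proved in Appendix A.

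**Lemma 1.** *For every key matrix $V$,*

$$
\rho(V)=\min_{\mathcal F\text{ sparse}}\ \frac{r(\mathcal F)}{|\mathcal F|}. \tag{4}
$$

*This value is attained on the complete network, which has one destination for each block.*

**Remark 1.** The network whose sets $\mathcal M_i$ form a sparse family $\mathcal F$ has at most $t-k$ destinations. Its largest sum rate is $|\mathcal F|$ in (1) and $r(\mathcal F)$ in (3). Hence all the losses below also occur in the sum rate of a network with fewer than $t$ destinations.

## III. Rate Guarantee for Arbitrary Key Matrices

The following theorem contains the known optimal cases $k=1$ and $m=2$.

**Theorem 2.** *Every key matrix $V$ satisfies*

$$
\rho(V)\ \ge\ \frac{2}{k+1}+\frac{k-1}{(k+1)(t-k)}. \tag{5}
$$

*Moreover, $\rho(V,\mathcal G)\ge2/m$ for every combination network with $m\ge2$ destinations.*

Call a family *connected* if it cannot be split into two nonempty families whose ranks add up to its rank. If a sparse family can be split in this way, both parts are sparse, and one of them has no larger ratio in (4). So the minimum in (4) is attained on a connected family.

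Our tool is the ear decomposition of a connected matroid [18]. We state and prove it in a form that will also serve in Section VI.

**Definition 3 (Pattern).** A *pattern* is a sequence $(\mathcal E_0,\dots,\mathcal E_h)$ of disjoint families of blocks, with $|\mathcal E_0|=1$ and $|\mathcal E_j|\ge2$ for $j\ge1$. Let $\mathcal T_j$ be the union of the blocks in $\mathcal E_0,\dots,\mathcal E_j$.

A subspace $U\subseteq\mathbb F_q^t$ of minimum distance at least $d$ *has* this pattern if there are vectors $w_B$, each with support $B$, with the following property. The spaces $U_j=\operatorname{span}\{w_B:B\in\mathcal E_0\cup\dots\cup\mathcal E_j\}$ satisfy $U_h=U$ and, for all $j\in[h]$,

$$
\dim U_j=\dim U_{j-1}+|\mathcal E_j|-1,\qquad 0\ne\sum_{B\in\mathcal E_j}w_B\in U_{j-1}. \tag{6}
$$

**Lemma 3.** *The span of a connected family $\mathcal F$ has a pattern made of blocks of $\mathcal F$, and $\mathcal T_h$ is the union of all blocks of $\mathcal F$.*

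*Proof.* Start with any block. Suppose that $U_{j-1}$ is not yet the span of $\mathcal F$, and let $\mathcal F'=\{B\in\mathcal F:v_B\notin U_{j-1}\}$. The remaining blocks span $U_{j-1}$. Since $\mathcal F$ is connected, the span of $\mathcal F'$ meets $U_{j-1}$ nontrivially. Let $\mathcal E_j$ be a minimal subfamily of $\mathcal F'$ with this property.

By the definition of $\mathcal F'$ we have $|\mathcal E_j|\ge2$. By minimality, the vectors of $\mathcal E_j$ are independent, and every nonzero vector in the intersection involves all of them. The intersection therefore has dimension one, since otherwise one coefficient could be eliminated. Rescaling the vectors $v_B$, $B\in\mathcal E_j$, gives (6).

The dimension grows at each step, so the process ends at the span of $\mathcal F$. Both $\mathcal T_h$ and the union of the blocks of $\mathcal F$ equal the support of this span. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be connected and sparse, with rank $r$, and let its blocks cover $\tau$ elements. Take the pattern of Lemma 3 and fix $j\ge1$.

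The sum in (6) is a nonzero vector of $C$ supported in $\mathcal T_{j-1}$. Hence the blocks of $\mathcal E_j$ cover at least $d$ elements of $\mathcal T_{j-1}$. The sum vanishes on $\mathcal T_j\setminus\mathcal T_{j-1}$, so each element of this set lies in at least two blocks of $\mathcal E_j$. Counting incidences gives $d|\mathcal E_j|\ge d+2|\mathcal T_j\setminus\mathcal T_{j-1}|$, that is,

$$
|\mathcal T_j\setminus\mathcal T_{j-1}|\le\frac d2\,(\dim U_j-\dim U_{j-1}).
$$

Summing over $j$ gives $\tau\le d+\frac d2(r-1)$. Therefore

$$
\frac{r}{|\mathcal F|}\ \overset{\rm(a)}{\ge}\ \frac{2\tau/d-1}{\tau-k}\ =\ \frac2{k+1}+\frac{k-1}{(k+1)(\tau-k)},
$$

where (a) also uses $|\mathcal F|\le\tau-k$, which holds by sparsity. Since $\tau\le t$, this proves (5).

For the second claim, let $R\in\mathcal O(\mathcal G)$ and $i\ne j$. Applying (2) to $\mathcal M_i$, $\mathcal M_j$ and their intersection gives, as in [1],

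$$
\dim(N_i+N_j)=\min\{|\mathcal M_i|+|\mathcal M_j|-2k,\ |\mathcal M_i\cup\mathcal M_j|-k\}.
$$

So the tuple that keeps $R_i,R_j$ and is zero elsewhere lies in (3). The average of these tuples over all pairs is $(2/m)R$. ∎

## IV. Networks on Which the Guarantee Is Tight

Both bounds of Theorem 2 are attained by matrices that the scheme of [1] permits. Let $a\ge2$ divide $q-1$, and let $t=aL<q$. Take as evaluation points $\alpha_1,\dots,\alpha_t$ the elements of $L$ cosets of the subgroup of order $a$ in $\mathbb F_q^*$. Let $\mathcal H_i\subseteq[t]$ index the $i$-th coset, on which $x^a$ takes a constant value $\beta_i$. The $\beta_i$ are distinct. We call $V=(\alpha_j^{\,e})_{0\le e<k,\ j\in[t]}$ a *coset Vandermonde matrix*.

**Theorem 4.** *Let $V$ be a coset Vandermonde matrix.*

1. *If $m\ge3$, $a=m-1$, $L=m$ and $k=m(m-2)$, then $\rho(V,\mathcal G)=2/m$ for a network $\mathcal G$ with $m$ destinations.*
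2. *If $k=2a-1$ and $L\ge k$, then (5) holds with equality.*

The first part uses a rank-two configuration of the kind found in [15], [16]. The second uses the following construction, in which many groups of relays can each produce the same combination of the keys.

**Lemma 5.** *Let $V$ be any key matrix, $2\le a\le(k+1)/2$ and $L\ge2a-1$. Let $\mathcal Z,\mathcal H_1,\dots,\mathcal H_L$ be disjoint subsets of $[t]$ with $|\mathcal Z|=k+1-2a$ and $|\mathcal H_i|=a$. Suppose that there are vectors $u_i$ with $\mathcal H_i\subseteq\operatorname{supp}(u_i)\subseteq\mathcal H_i\cup\mathcal Z$ and $Vu_1=\dots=Vu_L$. Then*

$$
\rho(V)\le\frac{L-1}{a(L-2)+1}. \tag{7}
$$

*Proof.* Form a graph on $[L]$ by taking the complete graph on $[2a-1]$ and joining every other vertex to $1,\dots,a$. It has $a(L-2)+1$ edges.

We claim that any $s\ge2$ vertices span at most $a(s-2)+1$ edges. Suppose that $s_0$ of them lie in $[2a-1]$.

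- If $s_0\le1$, they span at most $s-1\le a(s-2)+1$ edges.
- If $s_0\ge2$, then $\binom{s_0}2-1=(s_0-2)(s_0+1)/2\le a(s_0-2)$, and each further vertex adds at most $a$ edges.

Assign to the edge $ij$ the block $\mathcal H_i\cup\mathcal H_j\cup\mathcal Z$. Edges that touch $s$ vertices give blocks that cover $k+a(s-2)+1$ elements, so the family is sparse. The vector of the block assigned to $ij$ is a multiple of $u_i-u_j$. Hence the rank is at most $L-1$, and Lemma 1 gives (7). ∎

*Proof of Theorem 4.* By Theorem 2, only the upper bounds are needed.

**Part 1.** Here $t=m(m-1)=k+m$. The sets $\mathcal M_i=[t]\setminus\mathcal H_i$ are blocks, and any two of them cover $[t]$. Thus $(1,\dots,1)\in\mathcal O(\mathcal G)$. By Reed–Solomon duality,

$$
C=\{(c_jf(\alpha_j))_{j\in[t]}:\ \deg f<t-k\},\qquad c_j=\prod_{l\ne j}(\alpha_j-\alpha_l)^{-1}.
$$

The line $N_i$ corresponds to $f=x^{m-1}-\beta_i$. These $m$ polynomials span a space of dimension two, so the sum rate in (3) is at most $2$.

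**Part 2.** Let $\mathcal Z=\emptyset$. Let $u_i$ have entry $\alpha_j^{1-a}$ for $j\in\mathcal H_i$, and zero elsewhere. For $0\le e\le2a-2$, entry $e$ of $Vu_i$ is $\sum_{j\in\mathcal H_i}\alpha_j^{e+1-a}$. This equals $a$ if $e=a-1$ and zero otherwise, whatever the value of $i$. Lemma 5 gives $\rho(V)\le(2t/d-1)/(t-k)$, which is the right side of (5). ∎

**Remark 2.** For $m=3$, the network in Part 1 is the one in [1, Fig. 3]. It has $k=3$ and relay sets $\{1,2,3,4\}$, $\{1,2,5,6\}$ and $\{3,4,5,6\}$. With evaluation points $(1,-1,2,-2,3,-3)$ in $\mathbb F_7$, the scheme has sum rate $2$, while (1) allows $3$. So the dimension inequality [2, Eq. (10)] does not hold for all Vandermonde matrices. The capacity formula of [2, Theorem 3] remains true, by Section VII-A.

## V. Key Matrices over Small Fields

The matrices of Section IV are highly structured, so one might hope to avoid the loss by choosing other points or another MDS code. Over fields of nearly linear size this is impossible.

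**Theorem 6.** *Fix $k\ge2$, and let $t\to\infty$ with $q=o(t^{1+1/k})$. Uniformly over all key matrices $V\in\mathbb F_q^{k\times t}$,*

$$
\rho(V)=\frac2{k+1}+o(1)\quad\text{if $k$ is odd or $k=2$},
$$

$$
\frac2{k+1}\le\rho(V)\le\frac2k+o(1)\quad\text{if $k\ge4$ is even}.
$$

*Proof.* The lower bounds follow from Theorem 2. The upper bound for $k=2$ is proved in Appendix B. For $k\ge3$ we use the averaging behind the sphere-packing bound.

Let $a=\lceil k/2\rceil$, and fix a set $\mathcal Z$ of size $k+1-2a\in\{0,1\}$. There are $\binom{t-|\mathcal Z|}{a}(q-1)^a$ vectors $u$ of weight $a$ whose support avoids $\mathcal Z$. Classify them by the value of $Vu$ modulo the span of the columns indexed by $\mathcal Z$. There are $q^{2a-1}$ possible values, so some class has

$$
L\ \ge\ 2^{-a}\binom{t-1}{a}q^{1-a}
$$

members. Since $(a-1)(1+1/k)\le a$, the assumption on $q$ gives $L\to\infty$.

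Let $\mathcal H_1,\dots,\mathcal H_L$ be the supports of these members. After changing their entries on $\mathcal Z$, we obtain distinct vectors $u_1,\dots,u_L$ with the same value of $Vu_i$. For $i\ne j$, the difference $u_i-u_j$ is a nonzero vector of $C$, so its weight is at least $d=2a+|\mathcal Z|$. This forces $\mathcal H_i\cap\mathcal H_j=\emptyset$. Lemma 5 now gives $\rho(V)\le1/a+o(1)$. ∎

**Remark 3.** By Lemma 1, this loss occurs on the complete network, which does not depend on $V$. Knowing the topology before choosing the key matrix therefore does not remove it.

## VI. Trade-off Between Rate and Field Size

We now determine how quickly the loss of the best key matrix decreases as the field grows.

**Theorem 7.** *Fix $k\ge2$. For all sufficiently large $t$ and all prime powers $q$ with $t\le q\le2^{\sqrt t}$,*

$$
\frac18\cdot\frac{\log t}{\log q}\ \le\ 1-\max_V\rho(V)\ \le\ (k+2)\,\frac{\log t}{\log q},
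$$

*where the maximum is over all key matrices in $\mathbb F_q^{k\times t}$.*

The theorem follows from two propositions that hold for all $t>k\ge2$.

### A. A Loss Incurred by Every Key Matrix

**Proposition 8.** *Let $k\ge2$, and let $s$ be a positive integer with $\binom{t-k}{s}\ge q$. Then every key matrix has $\rho(V)\le1-\frac1{2s}$. In particular, $\rho(V)=1$ requires $q>\binom{t-k}{\lfloor(t-k)/2\rfloor}$.*

*Proof.* Row operations preserve $C$, so assume that the first $k$ columns of $V$ form the identity. Since any $k$ columns are independent, the ratios $\phi_j=V_{1j}/V_{2j}$, $j>k$, are defined, nonzero and distinct.

We apply the usual counting argument for Sidon-type sets. There are more $s$-subsets of $[t]\setminus[k]$ than elements of $\mathbb F_q^*$, so two of them have the same product of the $\phi_j$. Removing common elements leaves disjoint sets $\{x_1,\dots,x_\ell\}$ and $\{y_1,\dots,y_\ell\}$ with

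$$
\prod_{i=1}^{\ell}\phi_{x_i}=\prod_{i=1}^{\ell}\phi_{y_i}. \tag{8}
$$

Here $2\le\ell\le s$, because the ratios are distinct. With indices modulo $\ell$, consider the $2\ell$ blocks

$$
B_i=([k]\setminus\{1\})\cup\{x_i,y_i\},\qquad B_i'=([k]\setminus\{2\})\cup\{y_i,x_{i+1}\}.
$$

Their parts outside $[k]$ are the edges of a cycle. Any $n$ of the blocks, with $0<n<2\ell$, cover at least $n+1$ vertices of the cycle and $k-1$ elements of $[k]$. All the blocks together cover $2\ell+k$ elements. So the family is sparse.

A vector of $C$ is determined by its entries outside $[k]$. Let $g_j$ be the $j$-th unit vector divided by $V_{1j}$. The first two rows of $Vv=0$ show that, outside $[k]$ and up to scaling,

$$
v_{B_i}=g_{x_i}-g_{y_i},\qquad v_{B_i'}=\phi_{y_i}g_{y_i}-\phi_{x_{i+1}}g_{x_{i+1}}.
$$

In the basis $\{g_{x_i},g_{y_i}\}$, these $2\ell$ vectors have determinant $\pm(\prod_i\phi_{y_i}-\prod_i\phi_{x_i})$, which is zero by (8). Lemma 1 gives $\rho(V)\le1-\frac1{2\ell}\le1-\frac1{2s}$. ∎

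### B. Random Key Matrices

**Proposition 9.** *Let $k\ge2$, $q>t^{k+2}$ and $\delta=(k+2)\log t/\log q$. With probability greater than $1/2$, a uniformly random $V\in\mathbb F_q^{k\times t}$ is a key matrix with $\rho(V)\ge1-\delta$. If $\delta(t-k)<1$, the conclusion improves to $\rho(V)=1$.*

*Proof.* We count the subspaces with a given pattern, and then take a union bound over patterns.

**Step 1: Counting subspaces.** Fix a pattern with $n$ blocks in total, and put $\tau=|\mathcal T_h|$. By (6), every subspace with this pattern has dimension $r=n-h$.

There are at most $q^{d-1}$ choices of $U_0$. Fix $j\ge1$ and a space $U_{j-1}$ that can be continued as in Definition 3. Let $\mathcal S$ be the union of the blocks in $\mathcal E_j$. The summation map

$$
\bigoplus_{B\in\mathcal E_j}\mathbb F_q^B\ \longrightarrow\ \mathbb F_q^{\mathcal S}
$$

is onto. Hence the tuples $(w_B)_{B\in\mathcal E_j}$ whose sum lies in $U_{j-1}$ form a space of dimension

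$$
\begin{aligned}
d|\mathcal E_j|-|\mathcal S|+\dim\big(U_{j-1}\cap\mathbb F_q^{\mathcal S}\big)
&\overset{\rm(a)}{\le} d|\mathcal E_j|-|\mathcal S|+|\mathcal S\cap\mathcal T_{j-1}|-d+1\\
&=d(|\mathcal E_j|-1)-|\mathcal T_j\setminus\mathcal T_{j-1}|+1 .
\end{aligned}
$$

Here (a) is the Singleton bound. It applies because $U_{j-1}\cap\mathbb F_q^{\mathcal S}$ is nonzero by (6), is supported in $\mathcal S\cap\mathcal T_{j-1}$, and has minimum distance at least $d$.

Proportional tuples give the same $U_j$, and a space of dimension $D$ contains at most $2q^{D-1}$ lines. So there are at most $2q^{d(|\mathcal E_j|-1)-|\mathcal T_j\setminus\mathcal T_{j-1}|}$ choices of $U_j$. The number of subspaces with the pattern is therefore at most

$$
2^hq^{(d-1)+d(r-1)-(\tau-d)}=2^hq^{(k+1)r+k-\tau}.
$$

A fixed subspace of dimension $r$ lies in the null space of $V$ with probability $q^{-kr}$. Thus

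$$
\Pr[\text{some subspace of the null space of $V$ has the pattern}]\le2^h\,q^{-(\tau-k-r)}. \tag{9}
$$

**Step 2: Union bound.** Call a pattern *bad* if $\tau-k-r>\delta n$. There are at most $2^n\binom td^n$ patterns with $n$ blocks. Also $h\le n$ and $q^\delta=t^{d+1}$. By (9), some bad pattern occurs with probability at most

$$
\sum_{n\ge1}\left(\frac{4\binom td}{t^{d+1}}\right)^{n}\le\sum_{n\ge1}\Big(\frac29\Big)^n=\frac27,
$$

where we used $t\ge d\ge3$. A random square matrix is singular with probability at most $1/(q-1)$. Hence $V$ fails to be a key matrix with probability at most $\binom tk/(q-1)\le1/9$. The two bounds add up to less than $1/2$.

**Step 3: Achieved fraction.** Suppose that neither event occurs, and let $\mathcal F$ be connected and sparse. Its pattern from Lemma 3 is not bad, so

$$
|\mathcal F|-r(\mathcal F)\ \le\ \tau-k-r\ \le\ \delta n\ \le\ \delta|\mathcal F|.
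$$

This gives $\rho(V)\ge1-\delta$. If $\delta(t-k)<1$, then $\delta|\mathcal F|<1$, and so $r(\mathcal F)=|\mathcal F|$. ∎

*Proof of Theorem 7.* Key matrices exist because $q\ge t$. The upper bound is trivial for $q\le t^{k+2}$, and follows from Proposition 9 otherwise.

For the lower bound, let $s=\lceil3\log q/\log t\rceil\le4\log q/\log t$. For large $t$ we have $s\le\sqrt t$ and $(t-k)/s\ge t^{1/3}$. Hence $\binom{t-k}s\ge((t-k)/s)^s\ge q$, and Proposition 8 applies. ∎

## VII. Comparisons and Open Problems

### A. Comparison with Rate-Dependent Key Matrices

The losses above are not due to slack in (1). The GM-MDS theorem [5], [6] states the following. Let $\mathcal S_1,\dots,\mathcal S_\kappa\subseteq[t]$, with $\kappa\le t$, satisfy $|\mathcal I|+|\bigcap_{i\in\mathcal I}\mathcal S_i|\le\kappa$ for all nonempty $\mathcal I\subseteq[\kappa]$. If $q\ge t+\kappa-1$, then some $[t,\kappa]$ MDS code over $\mathbb F_q$ has a generator matrix whose $i$-th row vanishes on $\mathcal S_i$.

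Given an integer tuple $R\in\mathcal O(\mathcal G)$, take $\kappa=t-k$, use $R_i$ copies of $[t]\setminus\mathcal M_i$, and pad the list with empty sets. The hypothesis follows from (1). A parity-check matrix of the resulting code is a key matrix that achieves $R$.

The vertices of $\mathcal O(\mathcal G)$ are integer tuples, since by Proposition 9 it equals a region (3) over a large field. Time-sharing among different key matrices therefore achieves all of (1) when $q\ge2t-k-1$. Smaller alphabets are handled by sending symbols of an extension field over several network uses. We record this consequence of [5], [6] only as a benchmark. Together with Theorem 6, it shows that fixing the key matrix over such a field of size $O(t)$ costs a factor tending to $(k+1)/2$, for fixed odd $k$ and for $k=2$.

### B. Comparison with the Two-Phase Scheme

The two-phase scheme of [1, Theorem 7] achieves the non-secure capacity region scaled by $1-k/\min_i|\mathcal M_i|$. It thus guarantees a fraction $1/(k+1)$ of (1).

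On the network of Theorem 4, Part 2, the sum capacity is $t-k$. The two-phase scheme has sum rate $t/(k+1)$, and the joint scheme has sum rate $2t/(k+1)-1$. For fixed odd $k\ge3$ and growing $t$, joint encoding with an arbitrary key matrix therefore improves the worst-case guarantee by a factor tending to exactly two.

### C. Open Problems

For even $k\ge4$, we have not closed the gap between $2/(k+1)$ and $2/k$ in Theorem 6. The two sides of Theorem 7 differ by a factor that is linear in $k$. Finally, Proposition 9 uses unstructured random matrices, and we do not know whether Vandermonde matrices or explicit matrices achieve the same trade-off.

## Appendix A: Proof of Lemma 1

Let $\rho_0$ be the right side of (4). The indicator vector of a sparse family $\mathcal F$ lies in the region (1) of the complete network. In (3), the destinations of $\mathcal F$ have sum rate at most $r(\mathcal F)$. So the fraction achieved on the complete network is at most $\rho_0$.

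Conversely, fix a network $\mathcal G$, a tuple $R\in\mathcal O(\mathcal G)$ and a nonempty $\mathcal A\subseteq[m]$. Among the blocks contained in some $\mathcal M_i$ with $i\in\mathcal A$, take a maximal sparse family $\mathcal F$. We show that $R_{\mathcal A}\le|\mathcal F|$, by the standard tight-set argument for count matroids (see, e.g., [19]).

Let $\nu(\mathcal T)$ be the number of blocks of $\mathcal F$ contained in $\mathcal T$. Sparsity gives $\nu(\mathcal T)\le|\mathcal T|-k$ whenever $|\mathcal T|\ge k$. Call $\mathcal T$ *tight* if $|\mathcal T|>k$ and equality holds. If two tight sets share at least $k$ elements, then

$$
\nu(\mathcal T\cup\mathcal T')\ge\nu(\mathcal T)+\nu(\mathcal T')-\nu(\mathcal T\cap\mathcal T')\ge|\mathcal T\cup\mathcal T'|-k,
$$

so their union is tight. Distinct maximal tight sets therefore share fewer than $k$ elements, and in particular contain no common block.

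Let $i\in\mathcal A$. Every block $B\subseteq\mathcal M_i$ lies in a tight set. Indeed, if $B\in\mathcal F$, then $B$ itself is tight. Otherwise adding $B$ to $\mathcal F$ violates sparsity, and the union of a violating subfamily is tight and contains $B$. Two blocks of $\mathcal M_i$ that share $k$ elements lie in the same maximal tight set. Any two blocks of $\mathcal M_i$ are linked by a chain of such pairs, so $\mathcal M_i$ lies in a single maximal tight set.

Group the destinations of $\mathcal A$ according to this set, and apply (1) to each group. Summing over the maximal tight sets gives

$$
R_{\mathcal A}\le\sum_{\mathcal T}(|\mathcal T|-k)=\sum_{\mathcal T}\nu(\mathcal T)\le|\mathcal F|.
$$

Hence $\rho_0R_{\mathcal A}\le r(\mathcal F)\le\dim\sum_{i\in\mathcal A}N_i$. By (3), $\rho_0R\in\mathcal R(V,\mathcal G)$. ∎

## Appendix B: Proof of Theorem 6 for $k=2$

We glue many copies of Crapo's quadrilateral configuration [14] along one block.

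Scaling a column of $V$ changes no rank, and at most one column has first entry zero. We may thus assume that $V$ contains the columns $(1,x)^T$ for $x\in\mathcal X$, where $\mathcal X\subseteq\mathbb F_q$ has size $n\ge t-1$. We identify these relays with the elements of $\mathcal X$.

For $s\in\mathbb F_q$, let $\mathcal X_s=\mathcal X\cap(s-\mathcal X)$. Then $\sum_s|\mathcal X_s|=n^2$ and $n^2/q\to\infty$. By convexity, $\sum_s\binom{|\mathcal X_s|}3=\Omega(n^6/q^2)$. So some triple $P=\{p_1,p_2,p_3\}\subseteq\mathcal X$ satisfies $s-P\subseteq\mathcal X$ for $\Omega(n^3/q^2)$ values of $s$. This number tends to infinity because $q=o(t^{3/2})$.

At most six triples $s-P$ meet $P$, and each meets at most six others. We can therefore select $L\to\infty$ of them that are disjoint from each other and from $P$. For each selected $s$, put $p_i'=s-p_i$ and form the group of three blocks

$$
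\{p_1,p_2',p_3'\},\qquad\{p_1',p_2,p_3'\},\qquad\{p_1',p_2',p_3\}.
$$

Let $\mathcal F$ consist of $P$ and these $3L$ blocks.

**Sparsity.** One, two or three blocks of a group cover respectively $2$, $3$ or $3$ points outside $P$, and $3$, $5$ or $6$ points in total. Build any subfamily by starting with $P$ if it is present, and otherwise with its blocks from one group. The number of covered points then exceeds the number of blocks by at least two. Each further group adds at least as many points as blocks. Hence $\mathcal F$ is sparse.

**Rank.** Fix a group. For $\{i,j,l\}=\{1,2,3\}$, let $\sigma_i=s-p_j-p_l=p_j'-p_l\ne0$. Define a function $y$ on the six points by $y(p_i)=0$ and $y(p_i')=1/\sigma_i$.

On $\{p_i,p_j',p_l'\}$, this function agrees with the affine function $x\mapsto(x-p_i)/(\sigma_j\sigma_l)$. It vanishes on $P$. So $v_P$ and the three vectors of the group are orthogonal to the functions $1$, $x$ and $y$. These functions are independent, since $y$ is nonzero and has three zeros. The four vectors therefore span a space of dimension at most $6-3=3$.

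Each group thus adds at most two dimensions to the span of $v_P$. Lemma 1 gives

$$
\rho(V)\le\frac{2L+1}{3L+1}=\frac23+o(1). \qquad ∎
$$

## References

[1] G. K. Agarwal, M. Cardone, and C. Fragouli, "On secure network coding for multiple unicast traffic," arXiv:1901.02787, 2019.

[2] G. K. Agarwal, M. Cardone, and C. Fragouli, "On secure capacity of multiple unicast traffic over separable networks," arXiv:1901.03216, 2019.

[3] N. Cai and R. W. Yeung, "Secure network coding," in *Proc. IEEE ISIT*, 2002.

[4] S. H. Dau, W. Song, and C. Yuen, "On the existence of MDS codes over small fields with constrained generator matrices," in *Proc. IEEE ISIT*, 2014.

[5] S. Lovett, "MDS matrices over small fields: A proof of the GM-MDS conjecture," arXiv:1803.02523, 2018.

[6] H. Yildiz and B. Hassibi, "Optimum linear codes with support constraints over small fields," arXiv:1803.03752, 2018.

[7] J. Brakensiek, S. Gopi, and V. Makam, "Lower bounds for maximally recoverable tensor codes and higher order MDS codes," *IEEE Trans. Inf. Theory*, 2022.

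[8] R. M. Roth, "Higher-order MDS codes," *IEEE Trans. Inf. Theory*, 2022.

[9] J. Brakensiek, M. Dhar, and S. Gopi, "Improved field size bounds for higher order MDS codes," arXiv:2212.11262, 2022.

[10] Z. Guo and Z. Zhang, "Randomly punctured Reed–Solomon codes achieve the list decoding capacity over polynomial-size alphabets," in *Proc. IEEE FOCS*, 2023.

[11] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," in *Proc. ACM STOC*, 2024.

[12] J. Brakensiek, M. Dhar, S. Gopi, and Z. Zhang, "AG codes achieve list-decoding capacity over constant-sized fields," arXiv:2310.12898, 2023.

[13] C. A. Athanasiadis, "The largest intersection lattice of a discriminantal arrangement," *Beiträge Algebra Geom.*, vol. 40, pp. 283–289, 1999.

[14] H. Crapo, "The combinatorial theory of structures," in *Matroid Theory*, Colloq. Math. Soc. János Bolyai, vol. 40, pp. 107–213, 1985.

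[15] M. Falk, "A note on discriminantal arrangements," *Proc. Amer. Math. Soc.*, vol. 122, 1994.

[16] P. Das, T. Saito, and S. Settepanella, "Arithmetic non-very generic arrangements," arXiv:2506.23124, 2025.

[17] T. Saito, "Degeneration in discriminantal arrangements," arXiv:2404.18835, 2024.

[18] C. R. Coullard and L. Hellerstein, "Independence and port oracles for matroids, with an application to computational learning theory," *Combinatorica*, vol. 16, 1996.

[19] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, 1989.
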